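# An Exponential Gap Between Oblivious and Adaptive Adversaries in Message-Free Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch and Kleinberg showed that the online shortest path problem with end-to-end feedback can be solved, even against an adaptive adversary, by placing a learner at each node. Their learners depend on a central rule that steers exploratory packets. We ask whether local learners can manage alone. In our model the routers of a known acyclic network have a common clock and exchange no messages. Each sees only the total delays of the packets it forwards. The network has $m$ links, with delays in $[0,1]$.

Against an oblivious adversary, such routers can achieve regret $\mathrm{poly}(m,\log T)\sqrt T$ over $T$ trials. Against an adaptive adversary, there is a family of width-three networks on which every protocol using only private randomness has regret $\Omega(T)$ for all $T$ up to $2^{\Omega(m)}$. Secret shared randomness closes this gap. With a shared key of entropy $B$, the routers can achieve pseudo-regret $\mathrm{poly}(m,\log T)\big(\sqrt T+T/\sqrt{1+B}\big)$ against an adaptive adversary. On the same networks and horizons as the lower bound, this trade-off is optimal up to factors polynomial in $m$.

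## 1 Introduction

In the online shortest path problem with end-to-end feedback, one packet per trial crosses a network whose link delays are set by an adversary. Only the total delay of its route is observed. Awerbuch and Kleinberg [2] gave two algorithms whose regret is polynomial in the size of the network and sublinear in the number of trials. The second withstands an adaptive adversary, and it has the shape of a routing protocol: each node runs a learner that chooses among its outgoing links.

These learners are not autonomous. On randomly chosen trials a central rule overrides them and steers the packet to a link that needs measuring. The route to that link is drawn from a distribution computed from the states of many nodes. Later algorithms with better regret also pool information across the network.

This paper asks whether such coordination is necessary. Routers left to themselves face two obstacles.

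**No view downstream:** A router learns the delay of a packet it forwarded, but not the route the packet took. It cannot directly tell which of its choices send traffic to a poorly explored part of the network.

**No privacy:** A router can signal to later routers by sending them a packet, or withholding it, at an agreed time. An adaptive adversary sees past routes, so it reads every such signal.

We show that the first obstacle alone costs only polynomial factors. Together, the two can postpone learning for an exponential number of trials. We also determine, up to polynomial factors, how much secret randomness is needed to overcome them in the worst case.

### 1.1 Problem formulation

A *network* is a directed acyclic graph with sender $s$ and receiver $r$, in which every link lies on a *route* from $s$ to $r$. It has $m$ links, and its longest route has $H$ links. Each node other than $r$ is a *router*. The network and the number of trials $T$ are known to all routers.

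- In trial $t$ the adversary chooses link delays $c_t(e)\in[0,1]$. An *oblivious* adversary fixes all delays in advance. An *adaptive* adversary may use the earlier routes and its own randomness. Both know the protocol and are computationally unbounded.
- A packet starts at $s$, and each router it reaches chooses the next link. This produces a route $P_t$. The routers on $P_t$ then learn the total delay $c_t(P_t)$.
- In a **silent protocol**, a router's choice depends only on $t$, its own past choices and observations with their trial numbers, its private random tape, and a **key** $\omega$. Packets carry no routing information, and there are no control messages.
- The key is a discrete random variable, independent of the private tapes. It is given to all routers before the first trial and is hidden from the adversary. We write $B$ for an upper bound on its entropy in bits. A *keyless* protocol has $B=0$.

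We use the definition of regret in [2], now usually called pseudo-regret:

$$\mathrm{Regret}=\mathbf E\sum_{t=1}^T c_t(P_t)-\min_P\ \mathbf E\sum_{t=1}^T c_t(P).$$

Lower bounds for this quantity also hold with the minimum inside the expectation. Our upper bound against adaptive adversaries concerns the displayed definition. Throughout, $L=\ln(3mT^2)$.

### 1.2 Our contributions

1. **An exponential lower bound** (Theorem 2.1). There is a network $G_k$ with $7k+4$ links on which, for $T\le 1.17^k/16$, every silent protocol has regret
$$\Omega\big(T/\sqrt{1+kB}+k\sqrt T\big)$$
against some adaptive adversary. In particular, keyless routers lose a constant per packet for exponentially many packets.

2. **A matching protocol** (Theorem 3.1). For every network and every $B$, there is a silent protocol whose regret against adaptive adversaries is
$$O\Big(mH^{5/2}L\Big(\sqrt T+T\sqrt{mL/(1+B)}\Big)\Big).$$

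3. **No key is needed against an oblivious adversary** (Theorem 3.5). Every network has a keyless silent protocol with regret $O(mH^{5/2}L\sqrt T)$ against oblivious adversaries. It uses a public lookup table whose existence is proved by the probabilistic method.

Thus on $G_k$, for $T\le1.17^k/16$, the optimal regret is as follows, up to factors polynomial in $k$.

| Adversary | No key | Key of entropy $B$ |
|---|---|---|
| Oblivious | $\sqrt T$ | $\sqrt T$ |
| Adaptive | $T$ | $\sqrt T+T/\sqrt{1+B}$ |

To bring the average regret on $G_k$ below a small absolute constant, keyless routers need $k^{O(1)}$ trials against an oblivious adversary and $2^{\Omega(k)}$ against an adaptive one.

The main idea of the lower bound is that an adaptive adversary can stop information from travelling upstream. It adjusts the delays leaving each router so that, averaged over that router's choice, the next delay is a fair coin. The main idea of the protocol is a *core walk*, a prefix of the route that every router can compute from the key. It gives each router exact sampling probabilities even though the current policies of the other routers are unknown to it.

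### 1.3 Comparison with existing work

A central learner can achieve regret $\mathrm{poly}(m,\log T)\sqrt T$ [1, 5]. Maiti et al. [14] obtain nearly optimal regret on acyclic networks, efficiently and with high probability, against adaptive adversaries. Their routes are sampled by independent choices at the nodes, with probabilities computed centrally. So independent coin flips alone do not explain our lower bound.

Hou [9] studies distributed learning with end-to-end feedback in trees, with a regret exponent that tends to one as the depth grows. Unfolding a general network into a tree takes exponential size and requires routers to know the packet's past route. To our knowledge, neither a polynomial-regret silent protocol for general acyclic networks nor a superpolynomial lower bound for this model has appeared before.

Signalling through actions is familiar from multi-player bandits [3, 4]. Bubeck et al. [4] also show that an adaptive adversary can force linear regret when collisions between players are unreported. Filmus et al. [7] separate oblivious from adaptive adversaries in bandit classification. In our problem there are no collisions and costs are additive.

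The value of secret correlation to a team is a known theme in game theory [8, 18]. Our accounting of key entropy follows the method of [8, 17]. The network $G_k$ has the shape of a combination lock from reinforcement learning [15], although here every transition is known.

Our protocol uses the local-to-global regret decomposition of [2, 6], implicit exploration [10], and the dilated bonuses of Luo, Wei and Lee [13]. Lancewicki and Mansour [12] combined such tools in a central algorithm for end-to-end feedback. Our contribution there is to make them work without messages. The removal of the key adapts an argument of Newman [16].

## 2 The lower bound

### 2.1 Overview of the construction

In the network $G_k$, layer $0$ consists of $s$. Each layer $j=1,\dots,k+1$ contains two *gates* $a_j,b_j$. Each layer $j\ge2$ also contains a *drain* node $z_j$. The links are as follows.

- The sender is linked to $a_1$ and $b_1$.
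- For $j\le k$, each gate in layer $j$ has *forward* links to $a_{j+1}$ and $b_{j+1}$, and an *exit* link to $z_{j+1}$.
- For $2\le j\le k$, the node $z_j$ is linked to $z_{j+1}$.
- All three nodes of layer $k+1$ are linked to $r$. The links from $a_{k+1}$ and $b_{k+1}$ are the *prize* links.

There are $7k+4$ links, and every route has $H=k+2$ links.

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $B\ge0$ and $1\le T\le1.17^k/16$. For every silent protocol on $G_k$ whose key has entropy at most $B$, some adaptive adversary with delays in $\{0,1\}$ forces*

$$\mathrm{Regret}\ge c\left(\frac{T}{\sqrt{1+kB}}+k\sqrt T\right).$$

The adversary designates one gate in each of the first $k$ layers as a *decoy* and calls the other *live*. Exiting from a decoy is cheaper than going forward. Upstream routers cannot identify the decoys, so on average half the traffic reaching the gates of a layer arrives at its decoy.

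If the decoys often forward packets, then a route that exits at a decoy beats the protocol. If they rarely forward, then exponentially little traffic reaches the prize links, and the adversary can discount those links unnoticed. The adversary applies this dichotomy in each trial separately, so a publicly agreed exploration schedule does not help.

We prove the theorem for better-informed routers. After every trial, each router in layer $j$, visited or not, is told the first $j+1$ links of the route and the ordered list of all $H$ delays along it. Call this accumulated information $R_j$.

For a fixed key, we may assume that a router in layer $j$ chooses with fresh private randomness, from a distribution determined by $t$ and $R_j$. We call this distribution its *policy*. This is Kuhn's reduction [11]: take the conditional law of the router's next choice, given that its tape is consistent with its previous choices. The tapes are independent, so the probability of every history is preserved.

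### 2.2 A reference process

Let $\sigma=(\sigma_1,\dots,\sigma_k)$ be uniform in $\{0,1\}^k$ and independent of the key. The bit $\sigma_j$ specifies the decoy $d_j$ of layer $j$. Let $\pi_{t,j}$ be the probability that the policy of $d_j$ in trial $t$ assigns to its two forward links. It is a function of $\sigma$, the key and the past. Put

$$F_t=\frac1k\sum_{j=1}^k\pi_{t,j},\qquad \delta=\frac{1}{100\sqrt{1+kB}}.$$

Given $u\in[0,1]^k$ and $\theta\in\{0,1\}$, the *delay rule* $D(u,\theta)$ draws independent Bernoulli delays with these means.

| Link | Mean delay |
|---|---|
| Forward links of $d_j$ | $\frac12+\delta(1-u_j)$ |
| Exit link of $d_j$ | $\frac12-\delta u_j$ |
| Prize links | $\frac12-\delta\theta$ |
| All other links | $\frac12$ |

The *reference process* uses $u_j=\pi_{t,j}$ and $\theta=0$ in trial $t$. This choice depends on the key, so it serves only as a tool in the analysis.

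**Lemma 2.2.** *Fix the key. In the reference process, the law of $R_j$ given $\sigma$, after any number of trials, depends only on $\sigma_1,\dots,\sigma_j$.*

*Proof.* Generate a trial one link at a time, first choosing the link and then drawing its delay. Whatever has happened so far, the next delay is a fair bit. At a decoy with forwarding probability $\pi$, this holds because

$$\pi\left(\tfrac12+\delta(1-\pi)\right)+(1-\pi)\left(\tfrac12-\delta\pi\right)=\tfrac12 .$$

At all other nodes it is immediate. Hence, given the past and the first $j+1$ links with their delays, the remaining delays are independent fair bits.

The law of those first links and their delays is determined by $\sigma_1,\dots,\sigma_j$ and the policies in layers $0,\dots,j$. These policies are functions of $R_j$. So the law of the next entry of $R_j$ depends only on its previous entries and on $\sigma_1,\dots,\sigma_j$. Induction on the trials completes the proof. $\square$

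Let $V_t$ be the event that $P_t$ uses a prize link. Let $\tau$ be the first trial in which $V_t$ occurs and $F_t\le1/8$, with $\tau=\infty$ if there is none.

**Lemma 2.3.** *In the reference process, $\Pr(\tau\le T)\le T\cdot0.85^k\le1/16$.*

*Proof.* Fix the key and a trial $t$. Let $x_j$ and $x'_j$ be the probabilities, under that trial's policies, of reaching the live gate and the decoy of layer $j$. Let $g_j$ be the probability of reaching either gate of layer $j$. Then $g_1=1$ and $g_{j+1}\le x_j+\pi_{t,j}x'_j$. Define

$$W_j=g_j\prod_{i<j}(1+\pi_{t,i})^{-1}.$$

Since $\pi/(1+\pi)\le1/2$ on $[0,1]$,

$$W_{j+1}\le\left(x_j+\tfrac12x'_j\right)\prod_{i<j}(1+\pi_{t,i})^{-1}.$$

Condition on $\sigma_1,\dots,\sigma_{j-1}$ and on $R_{j-1}$ as it stands before trial $t$. This fixes the product and the probabilities of reaching $a_j$ and $b_j$. By Lemma 2.2, $\sigma_j$ is still uniform. So $x_j$ and $x'_j$ both have conditional mean $g_j/2$, and $\mathbf E W_{j+1}\le\frac34\mathbf E W_j$.

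When $F_t\le1/8$ we have $\prod_{i\le k}(1+\pi_{t,i})\le e^{k/8}$. Therefore

$$\Pr(V_t\text{ and }F_t\le1/8)=\mathbf E\big[g_{k+1}\mathbf 1\{F_t\le1/8\}\big]\le\left(\tfrac34e^{1/8}\right)^k\le0.85^k .$$

Sum over $t$ and use $1.17\cdot0.85<1$. $\square$

### 2.3 Specification of the adversary

The actual adversary knows $\sigma$ and maintains a posterior distribution for the key. Write $\Pr_t$ and $\mathbf E_t$ for conditioning, in the actual process, on $\sigma$ and on the routes and delay lists of the first $t-1$ trials. Under this conditioning, $\pi_{t,j}$ and the event

$$A_t=\{F_t\le1/8\text{ and }\tau\ge t\}$$

depend only on the key. Call trial $t$ *quiet* if $\Pr_t(A_t)\ge1/2$. In trial $t$ the adversary uses the rule $D(u,\theta)$ with

$$u_j=\bar\pi_{t,j}:=\mathbf E_t\,\pi_{t,j},\qquad \theta=\mathbf 1\{t\text{ is quiet}\}.$$

This defines the actual process by induction on $t$. For each $\sigma$ it is a legal adaptive adversary.

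### 2.4 Analysis of the adversary

The routers can make the actual process differ from the reference process, but doing so reveals part of their key.

**Lemma 2.4.** *In the actual process,*

$$\mathbf E\sum_t\mathbf 1\{d_j\in P_t\}(\pi_{t,j}-\bar\pi_{t,j})^2\le B/2\quad\text{for each }j,\tag{1}$$

$$\sum_t\Pr(t\text{ is quiet and }V_t)\le8B+4.\tag{2}$$

*Proof.* Let $I_t(\cdot\,;\cdot)$ denote mutual information under $\Pr_t$, in nats, and put $J_t=I_t(\omega;P_t)$. The chain rule gives $\mathbf E\sum_tJ_t\le B$.

Let $V$ be an event determined by $P_t$, and let $g$ be a $[0,1]$-valued function of the key. The quantity $I_t(\omega;\mathbf 1_V)$ is at least $\Pr_t(V)$ times the relative entropy of the law of $\omega$ given $V$ with respect to its law under $\Pr_t$. By Pinsker's inequality,

$$\Pr\nolimits_t(V)\big(\mathbf E_t[g\mid V]-\mathbf E_tg\big)^2\le\tfrac12I_t(\omega;\mathbf 1_V)\le\tfrac12J_t.\tag{3}$$

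For (1), take $V=\{d_j\in P_t\}$ and $g=\pi_{t,j}$. Let $X$ indicate that $d_j$ forwards the packet. Given $V$ and the key, $X$ is Bernoulli with mean $g$. A second use of Pinsker's inequality gives $\mathrm{Var}_t(g\mid V)\le\frac12I_t(\omega;X\mid V)$. Combining this with (3),

$$\mathbf E_t\big[\mathbf 1_V(g-\mathbf E_tg)^2\big]\le\tfrac12\Pr\nolimits_t(V)\,I_t(\omega;X\mid V)+\tfrac12I_t(\omega;\mathbf 1_V)\le\tfrac12J_t .$$

The last step is the chain rule, since $P_t$ determines $(\mathbf 1_V,X)$. Summing over $t$ proves (1).

For (2), consider a quiet trial. If $\Pr_t(A_t\mid V_t)\ge1/4$, then $\Pr_t(V_t)\le4\Pr_t(V_t\cap A_t)$. Otherwise (3), with $g=\mathbf 1_{A_t}$, gives $\Pr_t(V_t)\le8J_t$. The events $V_t\cap A_t=\{\tau=t\}$ are disjoint, so summing over $t$ proves (2). $\square$

**Lemma 2.5.** *In the actual process, $\Pr(\tau\le T)\le1/8$.*

*Proof.* Compare the two processes as distributions of $\sigma$, the key, the routes and the delays along the routes. They use the same policies and differ only in the means of the delays. The difference has magnitude $\delta|\pi_{t,j}-\bar\pi_{t,j}|$ on a link leaving $d_j$, and magnitude $\delta$ on a prize link in a quiet trial.

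Bernoulli laws with means $a,b\in[1/4,3/4]$ have relative entropy at most $6(a-b)^2$. By the chain rule and Lemma 2.4, the relative entropy of the actual process with respect to the reference process is at most

$$6\delta^2\left(kB/2+8B+4\right)\le51\delta^2(1+kB)=0.0051.$$

Their total variation distance is therefore less than $1/16$. The time $\tau$ is the same function of the listed variables in both processes, so Lemma 2.3 finishes the proof. $\square$

*Proof of Theorem 2.1.* First let all delays be independent fair bits. Every protocol then has expected cost $HT/2$. In hindsight, start from $s$ and repeatedly take whichever of the two links to the next layer's gates has the smaller total delay. Each of these $k+1$ choices saves $\Omega(\sqrt T)$ in expectation. Hence some fixed sequence of delays forces regret $\Omega(k\sqrt T)$.

If $T<10^5(1+k^2B)$, then $T/\sqrt{1+kB}=O(\sqrt{kT})$ and we are done. Assume $T\ge10^5(1+k^2B)$ and use the adversary of Section 2.3. Define the *saving* of a route or protocol as $HT/2$ minus its expected total cost.

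The protocol's saving is

$$\delta\,\mathbf E\sum_{t,j}\mathbf 1\{d_j\in P_t\}(\bar\pi_{t,j}-\pi_{t,j})+\delta\sum_t\Pr(t\text{ is quiet and }V_t).$$

By Cauchy–Schwarz and Lemma 2.4, this is at most

$$\delta\left(k\sqrt{TB/2}+8B+4\right)\le\delta T/100.\tag{4}$$

Now consider $k+1$ routes that depend only on $\sigma$. The route $Q_0$ follows live gates and ends with a prize link. For $1\le j\le k$, the route $Q_j$ follows live gates through layer $j-1$, enters $d_j$ and exits. Their savings are $\delta\sum_t\Pr(t\text{ is quiet})$ and $\delta\sum_t\mathbf E\,\pi_{t,j}$, respectively.

Two applications of Markov's inequality, followed by Lemma 2.5, give

$$\Pr(t\text{ is not quiet})\le2\Pr(A_t^c)\le16\,\mathbf EF_t+2\Pr(\tau\le T)\le16\,\mathbf EF_t+\tfrac14 .$$

Give weight $1/17$ to $Q_0$ and weight $16/(17k)$ to each other $Q_j$. The weighted average of their savings is

$$\frac\delta{17}\sum_t\big(\Pr(t\text{ is quiet})+16\,\mathbf EF_t\big)\ge\frac{3\delta T}{68}.$$

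Subtracting (4) leaves at least $\delta T/30$. All these expectations include the average over $\sigma$. So for some fixed $\sigma$ and some fixed route, the regret is at least $\delta T/30$. Taking the better of the two adversaries proves the theorem. $\square$

The proof also covers routers that can see a packet's incoming link. Merge the links entering each gate at a new relay node, and join the relay to the gate by a link of delay zero. The relay has no choice to make, and the gate has only one incoming link.

## 3 Silent protocols

### 3.1 Protocol structure

**Theorem 3.1.** *For every network, every $T\ge1$ and every $B\ge0$, there is a silent protocol with key entropy at most $B$ whose regret against every adaptive adversary is*

$$O\left(mH^{5/2}L\left(\sqrt T+T\sqrt{\frac{mL}{1+B}}\right)\right).$$

Divide all delays by $H$, so that route costs lie in $[0,1]$. Routers round their feedback down to a multiple of $1/T$. Call the result $y_t$.

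A *cut node* is a node that lies on every route. The cut nodes split the network into pieces connected in series. We run a separate protocol, with an independent key, in each piece. For the analysis of one piece, add the cost incurred in the other pieces to every link leaving its first node. This changes neither the feedback nor the regret within the piece. The added cost is independent of the piece's randomness for the current and later trials, so the other pieces can be regarded as part of an adaptive adversary. The total regret is the sum of the regrets of the pieces.

Until the proof of Theorem 3.1 we work in one piece. We call its endpoints $s$ and $r$, its number of links $m$, and the length of its longest route $h$. We keep the value of $L$ from the whole network.

The protocol has a parameter $\kappa\in(0,1]$. The key marks each trial independently with probability $\kappa$. For each marked trial $t$ and router $v$, it also contains an independent uniform number $u_{t,v}\in[0,1)$. We make these numbers discrete later. Some trials are reserved for broadcasts and the rest are *ordinary*. A marked ordinary trial is *active*. Set

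$$\alpha=\frac1{6h},\qquad\lambda=e^{3\alpha},\qquad N=\left\lceil mh^{-3/2}\sqrt{\kappa T}\right\rceil,\qquad\gamma=\frac LN,\qquad\eta=\frac1{42h^2N}.$$

Then $\lambda^h<2$ and $\eta\le\gamma$. Each router keeps a distribution $\pi$ on its outgoing links, which is initially uniform. Figure 1 gives the protocol.

```
for each phase do
    Every router knows the table p and computes ρ and β from it.
    repeat, until N active trials have occurred:
        if the trial is not active then
            Routers sample from π with private coins
            and ignore the feedback.
        else
            Each router v chooses its link using u(t,v).
            Each router v, visited or not, sets
                π(e) ← π(e) · exp(−η (Û(e) − β(w)))
            for every outgoing link e = (v,w), and renormalizes.
    The sender broadcasts the table p for the next phase.
```

Figure 1: The silent protocol on one piece.

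**Proposition 3.2.** *With route costs in $[0,1]$, the protocol in Figure 1 has regret $O\big(mh^{3/2}L\sqrt{T/\kappa}\big)$ against an adaptive adversary.*

This is trivial if $\kappa T<h$, so assume $\kappa T\ge h$. Since $m\ge h$, we then have $N\le2mh^{-3/2}\sqrt{\kappa T}$. We first specify the remaining parts of the protocol.

### 3.2 Specification of the table and the broadcast

Let $\pi^0$ be the policies at the start of a phase. The table for that phase is

$$p(e)=e^{-\alpha n(e)},\qquad n(e)=\left\lceil-\ln\pi^0(e)/\alpha\right\rceil+1.$$

Say that a *failure* occurs if an update makes $|\ln\pi(e)-\ln\pi^0(e)|>\alpha$ for some link. Until a failure,

$$p(e)\le\pi(e)\le\lambda p(e).\tag{5}$$

Moreover, each $n(e)$ changes by at most one between consecutive phases. The first table is known in advance, so each new table can be described in $2m$ bits. If a failure makes an instruction impossible to follow, the router concerned uses a fixed default link.

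The sender knows the key and sees every $y_t$. The updates depend on nothing else, so the sender can compute the policies of all routers and hence the next table.

To broadcast it, process the internal routers in topological order. For each such router $v$, fix a route $P_v^1$ through $v$ and a route $P_v^0$ avoiding $v$. The second exists because $v$ is not a cut node. To send a bit $b$ to $v$ in a scheduled trial, the routers preceding $v$ follow $P_v^b$. They can do so because they already have the message. All other routers use default links.

If $b=1$, the packet reaches $v$. If $b=0$, it follows $P_v^0$ to a node later than $v$, and from there it cannot reach $v$. Thus $v$ reads the bit from whether the packet arrives. A full broadcast takes at most $2m^2$ trials.

### 3.3 Specification of the core walk and the bonus

In an active trial, router $v$ partitions $[0,1)$ into intervals. First come *core* intervals of lengths $p(e)$, one for each outgoing link, in a fixed order. Then come intervals of lengths $\pi(e)-p(e)$. The router chooses the link owning the interval that contains $u_{t,v}$. Its choice therefore has law $\pi$.

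The *core walk* starts at $s$ and follows the chosen links for as long as the numbers $u_{t,v}$ fall in core intervals. It is a prefix of the packet's route. It depends only on the table and the key, so every router can compute it.

Let $\rho(v)$ be the probability that the core walk reaches $v$. It uses a link $e=(v,w)$ with probability $\rho(e)=\rho(v)p(e)$. Router $v$ forms the estimate

$$\hat U_t(e)=\frac{y_t\,\mathbf 1\{e\text{ is on the core walk}\}}{\rho(e)+\gamma}.$$

Whenever the indicator is nonzero, $v$ has forwarded the packet and so knows $y_t$.

The bonus is defined by $\beta(r)=0$ and

$$\beta(v)=\lambda\sum_{e=(v,w)}p(e)\left(\frac{2\gamma}{\rho(e)+\gamma}+\beta(w)\right).\tag{6}$$

Before a failure, the values $p(e)$ at each router sum to at most one. Unrolling (6) and using $\lambda^h<2$ gives

$$0\le\beta(v)\le4h,\qquad\beta(s)\le2\sum_e\rho(e)\frac{2\gamma}{\rho(e)+\gamma}\le4m\gamma.\tag{7}$$

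### 3.4 Analysis of the protocol

Let $\mathcal A$ be the set of active trials that begin before any failure. Whether $t\in\mathcal A$ is determined before the numbers $u_{t,v}$ are used.

**Claim 3.3.** *A failure occurs with probability at most $1/T$.*

*Proof.* Fix a link $e$ and a phase. Let $Z(e)$ be the sum of $\hat U_t(e)$ over the trials of $\mathcal A$ in that phase. There are at most $N$ terms. Each lies in $[0,1/\gamma]$ and has conditional mean at most one. Since $\exp(x)\le1+2x$ on $[0,1]$, we get $\mathbf E\exp(\gamma Z(e))\le\exp(2\gamma N)$. Hence $\Pr(Z(e)>3N)\le\exp(-L)$.

By a union bound, with probability at least $1-1/T$ all such sums are at most $3N$. By (7), the logarithm of each unnormalized weight then changes within a phase by an amount in $[-3\eta N,\,4\eta hN]$. The same holds for the logarithm of each normalizing constant. So $|\ln\pi(e)-\ln\pi^0(e)|\le7\eta hN=\alpha$, and no first failure can occur. $\square$

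#### 3.4.1 Local performance guarantee

Let $C_t(v)$ be the expected cost, under $c_t$, of following the current policies from $v$ to $r$. Let $\beta_t$ be the bonus in force in trial $t$.

**Claim 3.4.** *For every link $e^*=(v,w^*)$,*

$$\mathbf E\sum_{t\in\mathcal A}\big(C_t(v)-c_t(e^*)-C_t(w^*)\big)\le\frac{\ln m}\eta+\mathbf E\sum_{t\in\mathcal A}\left(\beta_t(v)-\beta_t(w^*)+16\eta h^2+\frac2T\right).$$

*Proof.* All sums over $e=(v,w)$ below range over the links leaving $v$. Router $v$ runs exponential weights on the losses $\ell_t(e)=\hat U_t(e)-\beta_t(w)$, and $\eta\ell_t(e)\ge-1$ by (7). The standard potential argument, using $\exp(-x)\le1-x+x^2$ for $x\ge-1$, gives

$$\sum_{t\in\mathcal A}\Big(\sum_e\pi_t(e)\ell_t(e)-\ell_t(e^*)\Big)\le\frac{\ln m}\eta+\eta\sum_{t\in\mathcal A}\sum_e\pi_t(e)\ell_t(e)^2.\tag{8}$$

Condition on the past, on $c_t$ and on $t\in\mathcal A$. Let $U_t(e)\in[0,1]$ be the mean of $y_t$ given that the core walk uses $e$.

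Given that event, the route up to $v$ is the core walk conditioned to reach $v$. Its law is the same for all links $e$ leaving $v$. The route after $w$ uses independent numbers at later routers, so it follows the current policies. Thus, up to a rounding error of at most $1/T$, the value $U_t(e)$ equals $c_t(e)+C_t(w)$ plus a term that does not depend on $e$. It follows that

$$C_t(v)-c_t(e^*)-C_t(w^*)\le\sum_e\pi_t(e)U_t(e)-U_t(e^*)+\frac2T.\tag{9}$$

The conditional mean of $\hat U_t(e)$ is $U_t(e)\rho(e)/(\rho(e)+\gamma)$. This lies between $U_t(e)-\gamma/(\rho(e)+\gamma)$ and $U_t(e)$. Also $\ell_t(e)^2\le\hat U_t(e)^2+16h^2$, and the conditional mean of $\hat U_t(e)^2$ is at most $1/(\rho(e)+\gamma)$.

Take expectations in (8) and apply (9). The left side of the claim is then at most

$$\frac{\ln m}\eta+\mathbf E\sum_{t\in\mathcal A}\left[\sum_{e=(v,w)}\pi_t(e)\left(\frac{\gamma+\eta}{\rho(e)+\gamma}+\beta_t(w)\right)-\beta_t(w^*)+16\eta h^2+\frac2T\right].$$

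By (5), (6) and $\eta\le\gamma$, the inner sum is at most $\beta_t(v)$. $\square$

#### 3.4.2 Global performance guarantee

*Proof of Proposition 3.2.* Sum Claim 3.4 along a fixed route $P$. Both $C_t$ and $\beta_t$ telescope. Using (7) and $\mathbf E|\mathcal A|\le\kappa T$,

$$\mathbf E\sum_{t\in\mathcal A}\big(C_t(s)-c_t(P)\big)\le\frac{h\ln m}\eta+\kappa T\left(4m\gamma+16\eta h^3+\frac{2h}T\right).\tag{10}$$

In every ordinary trial before a failure, the packet has conditional expected cost $C_t(s)$. Such a trial is active with probability $\kappa$, independently of the past and of $c_t$. The expected regret in these trials is therefore $1/\kappa$ times the left side of (10).

Broadcasts take at most $2m^2\kappa T/N$ trials in expectation. By Claim 3.3, trials after a failure contribute at most one. The total regret is at most

$$\frac{42h^3N\ln m}\kappa+\frac{4mLT}N+\frac{hT}N+2h+\frac{2m^2\kappa T}N+1.$$

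Substituting the value of $N$ gives $O\big(mh^{3/2}L\sqrt{T/\kappa}\big)$. $\square$

*Proof of Theorem 3.1.* Let $m$ again denote the number of links of the whole network. Summing Proposition 3.2 over the pieces and restoring the factor $H$ gives regret

$$O\big(mH^{5/2}L\sqrt{T/\kappa}\big).\tag{11}$$

Truncate each $u_{t,v}$ to $b=\lceil\log_2(2mT^2)\rceil$ bits. A trial has at most $2m$ interval endpoints, and truncation crosses a given endpoint with probability at most $2^{-b}$. So the entire run is unchanged with probability at least $1-1/T$, and the regret changes by $O(H)$.

For $\kappa\ge1/T$, the marks of each piece have entropy $O(\kappa T\log(2/\kappa))=O(\kappa TL)$. Given the marks, the truncated numbers have entropy $O(\kappa TmL)$ in total. The whole key therefore has entropy at most $C_0\kappa TmL$, for an absolute constant $C_0\ge1$.

If $B\ge C_0mL$, take $\kappa=\min\{1,\,B/(C_0TmL)\}$ in (11). If $B<C_0mL$, the asserted bound is $\Omega(HT)$, which any fixed route achieves. $\square$

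### 3.5 Removing the key against an oblivious adversary

An oblivious adversary cannot react to a broadcast, so the routers can create their key during play. The key above is too long to broadcast. We first show that a short random index can replace it.

**Theorem 3.5.** *For every network and every $T\ge1$, there is a keyless silent protocol with regret $O(mH^{5/2}L\sqrt T)$ against every oblivious adversary.*

*Proof.* Take the protocol above with $\kappa=1$ and normalized costs. It uses no private coins. Its run is determined by the keys of the pieces and by the rounded cost functions

$$f_t(P)=\lfloor Tc_t(P)\rfloor/T.$$

There are at most $2^m$ routes. So $f_t$ is determined by the membership of the vector $c_t\in\mathbb R^m$ in at most $2^mT$ fixed half-spaces. A family of $M$ half-spaces in $\mathbb R^m$ has at most $(M+1)^m$ membership patterns. Hence there are at most $K=(2^mT+1)^{mT}$ possible sequences $f=(f_1,\dots,f_T)$.

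Choose one piece. Let $X(\omega,f)\in[0,T]$ be the expectation of $\sum_tf_t(P_t)$ when this piece has key $\omega$ and the other keys are random. Draw $J$ independent keys $\omega_1,\dots,\omega_J$ for the piece. By Hoeffding's inequality, for each $f$,

$$\Pr\Big(\frac1J\sum_{i=1}^JX(\omega_i,f)>\mathbf E_\omega X(\omega,f)+1\Big)\le\exp(-2J/T^2).$$

Let $J$ be the least power of two exceeding $T^2\ln K$, so that $\log_2J=O(L)$. By a union bound, some list of $J$ keys avoids this event for every $f$. Replace the piece's key by a uniformly random member of the list.

Repeat this for each piece in turn. There are at most $m$ pieces, and rounding changes the total cost by at most one. So on every fixed sequence of delays, the expected normalized cost increases by at most $m+1$.

Build the lists into the protocol. At the start, the first node of each piece privately draws an index and broadcasts it as in Section 3.2. This takes $O(mL)$ trials. The routers then run the protocol constructed for the remaining number of trials. The delays do not depend on the indices, so the preceding bound applies. The regret exceeds (11), with $\kappa=1$, by at most $O(HmL)$. $\square$

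Obliviousness is used only to ensure that the delays do not depend on the broadcast indices. Theorem 2.1 shows that, against an adaptive adversary, no other keyless silent protocol can recover a polynomial guarantee on all networks.
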